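\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\AAA}{\mathcal A}
\newcommand{\DD}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\de}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\SI}{\mathrm{SI}}

\title{The exact region between Chatterjee's \(\xi\)\\ and its dichotomized version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can Chatterjee's rank correlation \(\xi\) change when a continuous response is replaced by the indicator of exceeding one of its quantiles?
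We find the exact region of the two population coefficients for every quantile level.
For the median, the coefficient \(\eta\) of the dichotomized response satisfies
\[
\tfrac12\eta^{3/2}\le\xi\le1-\tfrac{3(4+\pi)}{32}(1-\eta)^2 .
\]
The lower bound is attained for every \(\eta\), and the upper bound exactly for \(\eta\ge(\pi-2)/(\pi+2)\).
For smaller \(\eta\), the boundary is an explicit trigonometric curve.
Thus a median split raises the coefficient by at most \(\frac12\) and lowers it by at most \(8/(12+3\pi)\), and both constants are optimal.
The constant \(\pi\) enters because maximizing \(\xi\) is equivalent to Dido's isoperimetric problem in a strip.
We also determine the three-dimensional region of \(\xi\), \(\eta\), and Blomqvist's \(\beta\), for all copulas and for stochastically increasing copulas.
The two \(\xi\)--\(\beta\) regions of Orenday Lares and Rockel are projections of these bodies.
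\end{abstract}

\section{Introduction}\label{sec:intro}

A continuous outcome is often recorded only as high or low.
For Pearson's correlation under normality, the resulting loss is a classical calculation \cite{cohen}.
Chatterjee's rank correlation \cite{chatterjee,dette} is defined for continuous and binary responses alike, and it is meant to be used without a model.
It is therefore natural to ask which values it can take before and after dichotomization when nothing is assumed about the dependence.

Exact regions of \(\xi\) have been studied for Spearman's \(\rho\) \cite{ansari-rho}, Spearman's footrule \cite{rockel-footrule}, and Blest's coefficient \cite{rockel-blest}, and within the lower semilinear copulas \cite{fuchs}.
Inner and outer bounds for its region with the copula correlation ratio appear in \cite{ansari-ratio}, and its behavior under checkerboard approximation is treated in \cite{rockel-approx}.
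The closest work is that of Orenday Lares and Rockel \cite{source} on Blomqvist's \(\beta\).
They prove the sharp inequalities
\begin{equation}\label{eq:source}
|\beta|^3\le2\xi\quad\text{for all copulas},\qquad
\xi\le1-\tfrac34(1-\beta)^2\quad\text{for \(\SI\) copulas},
\end{equation}
where \(\SI\) stands for stochastically increasing.
Siburg \cite[Thm.~2.6]{siburg} strengthens the first of them by replacing \(\xi\) with one of four orthogonal components.

Our starting point is that \(\beta^2\) is Chatterjee's coefficient after \emph{both} variables have been split at their medians.
The median section of the copula, which is an auxiliary object in \cite{source}, records what is left when only the response is split.
We determine what this section, and the coefficient computed from it, imply about \(\xi\).

Let \((U,V)\) have the copula \(C\), and let \(t\in(0,1)\).
The three coefficients are
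\begin{gather*}
\xi(C)=6\int_0^1\Var\bigl(\partial_1C(U,v)\bigr)\de v,\qquad
\beta(C)=4C(\tfrac12,\tfrac12)-1,\\
\xi_t(C)\coloneqq\frac{\Var\bigl(\partial_1C(U,t)\bigr)}{t(1-t)} .
\end{gather*}
Here \(\xi_t\) is Chatterjee's coefficient of the binary response \(\1_{\{V>t\}}\) on \(U\), and we write \(\eta\coloneqq\xi_{1/2}\).
It is also the Goodman--Kruskal \(\tau\) of this response \cite{goodman} and its first-order Sobol' index, while \(\xi\) is the Cram\'er--von Mises index of \cite{gamboa}.
Clearly \(\xi=\int_0^16t(1-t)\xi_t\de t\); see \cite[Rem.~2.3]{siburg} for a related decomposition by levels.
We know of no earlier determination of the region of \((\xi,\xi_t)\).

Put \(y_0\coloneqq(\pi-2)/(\pi+2)\approx0.222\).
For \(0<y<y_0\), let \(\psi\in(0,\frac\pi2)\) solve \(\psi/\sin\psi=(1+y)/(1-y)\).
Define \(\Psi(0)\coloneqq\frac14\) and
\[
\Psi(y)\coloneqq
\begin{cases}
1-\frac34(1-y)+\frac3{16}(1-y)^2\,\dfrac{\psi-\sin\psi\cos\psi}{\sin^2\psi},&0<y<y_0,\\[2ex]
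1-\frac{3(4+\pi)}{32}(1-y)^2,&y_0\le y\le1.
\end{cases}
\]

\begin{theorem}[Exact region for the median split]\label{thm:median}
The set of pairs \((\xi(C),\eta(C))\), taken over all copulas or over all \(\SI\) copulas, equals
\[
\bigl\{(x,y):0\le y\le1,\ \tfrac12y^{3/2}\le x\le\Psi(y)\bigr\}.
\]
Each of the points \((\frac12y^{3/2},y)\) and \((\Psi(y),y)\) is attained by exactly one \(\SI\) copula.
\end{theorem}

In particular, \(\xi>\frac14\) forces \(\eta>0\), although by \cite[Thm.~1.1]{source} even \(\xi=1\) places no restriction on \(\beta\).
Corollary~\ref{cor:cost} gives the exact range of \(\xi-\eta\).

The other results involve a classical extremal problem.
Join the origin to \(w\in\mathbb R^2\) by a concave arc of length \(\ell\) whose tangent angles lie in \([-\frac\pi2,\frac\pi2]\), and let \(\DD(w,\ell)\) be the largest possible area between the arc and its chord.
Define \(\DD_+(w,\ell)\) in the same way with tangent angles in \([0,\frac\pi2]\).
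These are Dido's problems in a strip and in a rectangle.
Proposition~\ref{prop:dido} evaluates both functions.

\begin{theorem}[Exact region for an arbitrary threshold]\label{thm:t}
Fix \(t\in(0,1)\) and put \(t_0\coloneqq\min\{t,1-t\}\).
For \(y\in[0,1]\), let \(a\coloneqq4t(1-t)(1-y)\) and
\begin{align*}
\Lambda_t(y)&\coloneqq
\begin{cases}
4\bigl(t(1-t)y\bigr)^{3/2},&y\le t_0/(1-t_0),\\
2t(1-t)y\bigl(t_0+(1-t_0)y\bigr),&y\ge t_0/(1-t_0),
\end{cases}\\
\Psi_t(y)&\coloneqq1-\tfrac34a+\tfrac34\DD\bigl((a,4t-2),2-a\bigr).
\end{align*}
The set of pairs \((\xi(C),\xi_t(C))\), taken over all copulas or over all \(\SI\) copulas, equals \(\{(x,y):0\le y\le1,\ \Lambda_t(y)\le x\le\Psi_t(y)\}\).
Each point \((\Psi_t(y),y)\) is attained by exactly one \(\SI\) copula.
Moreover, every copula satisfies
\begin{equation}\label{eq:pi}
1-\xi\ge\tfrac32(4+\pi)\,t^2(1-t)^2(1-\xi_t)^2,
\end{equation}
and equality is possible precisely when \(1-\xi_t\le2/\bigl((2+\pi)(1-t_0)\bigr)\).
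\end{theorem}

We finally add Blomqvist's \(\beta\) as a third coordinate.
For \(0\le b\le1\) and \(b^2\le y\le b\), put
\begin{equation}\label{eq:Phi}
\Phi(y,b)\coloneqq1-\tfrac38(1-y)(2-b)+\tfrac32\DD_+\Bigl(\bigl(\tfrac{1-y}2,b\bigr),\tfrac{1+y}2\Bigr).
\end{equation}
With \(\psi\) as above, let \(b_0(0)\coloneqq0\), let \(b_0(y)\coloneqq\frac12(1-y)\tan\frac\psi2\) for \(0<y<y_0\), and let \(b_0(y)\coloneqq1-\frac\pi4(1-y)\) for \(y\ge y_0\).

\begin{theorem}[Exact \(\xi\)--\(\eta\)--\(\beta\) regions]\label{thm:3d}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item A triple \((x,y,b)\) equals \((\xi(C),\eta(C),\beta(C))\) for some copula \(C\) if and only if
\[
b^2\le y\le1,\qquad \tfrac12y^{3/2}\le x\le\Phi\bigl(y,\max\{|b|,b_0(y)\}\bigr).
\]
\item It does so for some \(\SI\) copula if and only if
\[
b^2\le y\le b\le1,\qquad \frac{y(y+b^2)}{4b}\le x\le\Phi(y,b),
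\]
where the fraction is read as zero for \(b=0\).
The upper bound is attained by exactly one \(\SI\) copula.
\end{enumerate}
\end{theorem}

Eliminating \(y\) returns the two regions of \cite{source}, and Remark~\ref{rem:source} records the resulting improvements of~\eqref{eq:source}.

The main idea is geometric.
Let \(Z(u)=2\partial_1C(u,t)-1\) be nonincreasing, and consider the plane curve with velocity \((1-Z^2,2Z)\).
Its speed is \(1+Z^2\), so its endpoint and its length are determined by \(t\) and \(\xi_t\).
The largest value of \(\xi\) compatible with \(Z\) turns out to be an affine function of the area that the curve encloses.
For \(t=\frac12\), the height of the curve at time \(u=\frac12\) is \(\beta\).
The upper bounds are therefore isoperimetric inequalities, with or without a height constraint.

Section~\ref{sec:prelim} sets up kernels and arcs.
Section~\ref{sec:sections} finds the range of \(\xi\) for a given law of \(Z\).
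Theorems~\ref{thm:median} and~\ref{thm:t} are proved in Section~\ref{sec:threshold}, and Theorem~\ref{thm:3d} in Section~\ref{sec:beta}.
Section~\ref{sec:conclusion} comments on general predictors and on open cases.

\section{Preliminaries}\label{sec:prelim}

\emph{Kernels.}
By a kernel we mean a measurable function \(h\colon[0,1]^2\to[0,1]\) that is nondecreasing in \(v\) and satisfies \(\int_0^1h(u,v)\de u=v\) for all \(v\).
The copulas are exactly the functions \(C(u,v)=\int_0^uh(s,v)\de s\) with \(h\) a kernel.
A copula is \(\SI\) if it has a kernel that is nonincreasing in \(u\).
We regard functions of \(u\) as random variables on \([0,1]\) with Lebesgue measure, and a prime on a random variable denotes an independent copy.
We will use the identity
\begin{equation}\label{eq:deficit}
1-\xi(C)=6\int_0^1\!\!\int_0^1h(1-h)\de u\de v.
\end{equation}

\emph{Section laws.}
For fixed \(t\), put \(p\coloneqq h(\cdot,t)\) and \(Z\coloneqq2p-1\).
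We call the law \(\mu\) of \(Z\) the \emph{section law} of \(C\).
It is a probability measure on \([-1,1]\) with
\begin{equation}\label{eq:moments}
\E Z=2t-1,\qquad a\coloneqq\E(1-Z^2)=4t(1-t)(1-\xi_t).
\end{equation}
For an \(\SI\) copula, \(\mu\) determines \(p\) almost everywhere.

\emph{Rearrangement.}
Replace each \(h(\cdot,v)\) by its nonincreasing rearrangement.
Rearrangement preserves order and integrals, so the result is the kernel of an \(\SI\) copula \(C^\uparrow\); see \cite{ansari-ruschendorf,strothmann}.
This copula has the same value of \(\xi\) and the same section laws as \(C\).

\emph{Arcs.}
Let \(I\coloneqq[-\frac\pi2,\frac\pi2]\), \(I_+\coloneqq[0,\frac\pi2]\), and \(e(\theta)\coloneqq(\cos\theta,\sin\theta)\).
For finite signed measures \(\chi,\chi_1\) on \(I\), define
\[
P_\chi(\theta)\coloneqq\int|\sin(\theta-\varphi)|\de\chi(\varphi),\qquad
\langle\chi,\chi_1\rangle\coloneqq\frac14\int P_\chi\de\chi_1,\qquad
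\AAA(\chi)\coloneqq\langle\chi,\chi\rangle .
\]
A concave arc is a curve \((X(u),Y(u))\), \(0\le u\le1\), that starts at the origin and has velocity \(\varrho(u)e(\theta(u))\), where \(\varrho\ge0\) is integrable and \(\theta(u)\in I\) is nonincreasing.
Let \(\nu\) be the image of \(\varrho(u)\de u\) under \(\theta\).
The arc has \emph{length} \(\nu(I)\) and \emph{chord} \(w=\int e\de\nu\), and the area between arc and chord is
\begin{equation}\label{eq:area}
\int_0^1Y\de X-\frac{w_1w_2}2
=\frac12\iint_{s<u}\varrho(s)\varrho(u)\sin\bigl(\theta(s)-\theta(u)\bigr)\de s\de u=\AAA(\nu).
\end{equation}
Every finite positive measure on \(I\) arises in this way, so we identify arcs with such measures.

To a law \(\mu\) on \([-1,1]\) we attach the arc \(\nu_\mu\), the image of \((1+z^2)\mu(\mathrm dz)\) under \(\theta=2\arctan z\).
Since
\[
(1+z^2)\,e(\theta)=(1-z^2,2z),
\]
the map \(\mu\mapsto\nu_\mu\) is an affine bijection from the laws satisfying~\eqref{eq:moments} onto the arcs with
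\begin{equation}\label{eq:data}
\text{chord }(a,4t-2)\quad\text{and length }2-a .
\end{equation}

The next lemma is a form of Minkowski's inequality for mixed areas, see \cite{schneider}.
We include the classical proof.

\begin{lemma}[Concavity of the area]\label{lem:wirtinger}
If \(\int\cos\theta\de\chi=0\), then \(\AAA(\chi)\le0\), with equality if and only if \(\chi\) is concentrated on \(\{\pm\frac\pi2\}\).
If \(\chi\) has zero mass and zero chord, then equality holds only for \(\chi=0\).
\end{lemma}

\begin{proof}
The function \(P=P_\chi\) is Lipschitz, and \(P(\pm\frac\pi2)=\int\cos\varphi\de\chi=0\).
In the interior of \(I\), it satisfies \(P''+P=2\chi\) in the sense of distributions.
Testing this equation with \(P\) gives \(8\AAA(\chi)=\int_I(P^2-P'^2)\de\theta\).
By Wirtinger's inequality on an interval of length \(\pi\), the integral is nonpositive and vanishes exactly when \(P\) is a multiple of \(\cos\theta\).
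That is the case exactly when \(\chi\) vanishes in the interior.
Finally, a measure on \(\{\pm\frac\pi2\}\) is determined by its mass and its chord.
\end{proof}

\section{Copulas with a given section law}\label{sec:sections}

This section reduces our problems to questions about the law \(\mu\).
Proposition~\ref{prop:range} identifies the smallest and the largest value of \(\xi\) for given \(\mu\), and Lemma~\ref{lem:interpolation} supplies the values in between.
Lemma~\ref{lem:moment} is the moment inequality behind all lower bounds.

Fix \(t\) and a law \(\mu\) on \([-1,1]\) with mean \(2t-1\).
Let \(Z\) be the nonincreasing function with law \(\mu\), and let \(p\coloneqq(1+Z)/2\).
Define \(h_-(\cdot,t)\coloneqq p\) and
\[
h_-(u,v)\coloneqq
\begin{cases}
\min\{p(u),c(v)\},&v<t,\\
\max\{p(u),c(v)\},&v>t,
\end{cases}
\]
where \(c(v)\) is the smallest number in \([0,1]\) for which \(\E h_-(\cdot,v)=v\).
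It exists by continuity and is nondecreasing on \([0,t)\) and on \((t,1]\).
Next, put \(A(u)\coloneqq\int_0^up(s)\de s\), \(B(u)\coloneqq t+u-A(u)\), and
\[
h_+(u,v)\coloneqq
\begin{cases}
p(u)\1_{\{A(u)\le v\}},&v<t,\\
p(u)+(1-p(u))\1_{\{B(u)\le v\}},&v\ge t.
\end{cases}
\]
The functions \(A\) and \(B\) increase from \(0\) to \(t\) and from \(t\) to \(1\), with derivatives \(p\) and \(1-p\).
Hence both \(h_-\) and \(h_+\) are kernels, are nonincreasing in \(u\), and equal \(p\) a.e.\ at \(v=t\).
We denote their \(\SI\) copulas by \(C_\mu^-\) and \(C_\mu^+\).

The copula \(C^+_\mu\) is not new.
It is the pointwise largest copula with horizontal section \(A\), compare \cite{klement}.
For \(t=\frac12\), its maximality for \(\xi\) among \(\SI\) copulas and the first formula in~\eqref{eq:gap} below are due to \cite[Sec.~5]{source}.

\begin{proposition}[Range for a given section law]\label{prop:range}
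Every copula \(C\) with section law \(\mu\) satisfies \(\xi(C_\mu^-)\le\xi(C)\le\xi(C_\mu^+)\), and
\begin{equation}\label{eq:range}
\xi(C^-_\mu)=\E|p-p'|^3,\qquad
\xi(C^+_\mu)=1-\tfrac34a+\tfrac34\AAA(\nu_\mu).
\end{equation}
For \(\SI\) copulas, the two bounds are attained only by \(C_\mu^-\) and \(C^+_\mu\), respectively.
\end{proposition}

\begin{proof}
After rearrangement we may assume that \(C\) is \(\SI\).
Fix \(0<v<t\) and write \(f\coloneqq h(\cdot,v)\).
Then \(f\) is nonincreasing, \(0\le f\le p\), and \(\E f=v\).

For \(k\coloneqq h_-(\cdot,v)\) and \(c\coloneqq c(v)\), we have
\[
f^2-k^2=(f-k)^2+2(k-c)(f-k)+2c(f-k).
\]
The middle term is nonnegative, because \(k<c\) implies \(k=p\ge f\).
The last term has mean zero.
Thus \(\E f^2\ge\E k^2\), with equality only if \(f=k\) a.e.

Now let \(k\coloneqq h_+(\cdot,v)=p\1_{[0,u_v]}\), where \(u_v\coloneqq\max\{u:A(u)\le v\}\).
Then \((f-k)(p-p(u_v))\le0\) and \(\E(f-k)=0\), so
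\[
\E f^2\le\E fp\le\E kp=\E k^2 .
\]
Equality forces \(f\in\{0,p\}\) a.e.
Since \(\{f>0\}\) is an initial interval and \(\E f=v\), this means \(f=k\) a.e.
For \(v>t\), the same two arguments apply to \(1-f\le1-p\) after reversing the \(u\)-axis.
Integration in \(v\) proves the bounds and the uniqueness statement.

To evaluate \(\xi(C_\mu^-)\), use \(c\) as the variable of integration.
We have \(\mathrm dv=\PP(p>c)\de c\) below \(t\) and \(\mathrm dv=\PP(p<c)\de c\) above \(t\).
With independent copies \(p_1,p_2,p_3\) of \(p\), this gives \(\xi(C_\mu^-)=3\,\E F(p_1,p_2;p_3)\), where
\[
F(x_1,x_2;x_3)\coloneqq\int_0^{x_3}(x_1\wedge c-x_2\wedge c)^2\de c+\int_{x_3}^1(x_1\vee c-x_2\vee c)^2\de c .
\]
Let \(x_1\le x_2\le x_3\) have gaps \(g_1=x_2-x_1\) and \(g_2=x_3-x_2\).
Then
\begin{gather*}
F(x_1,x_2;x_3)=\tfrac13g_1^3+g_1^2g_2,\qquad
F(x_2,x_3;x_1)=\tfrac13g_2^3+g_1g_2^2,\\
F(x_1,x_3;x_2)=\tfrac13(g_1^3+g_2^3).
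\end{gather*}
The sum of these three values is \(\frac13\bigl(g_1^3+g_2^3+(g_1+g_2)^3\bigr)=\frac13\sum_{i<j}|x_i-x_j|^3\).
Taking expectations yields the first formula in~\eqref{eq:range}.

For the second, note that \(h_+(u,v)\) equals \(p(u)\) for \(A(u)\le v<B(u)\) and lies in \(\{0,1\}\) otherwise.
The curve \(X(u)\coloneqq\int_0^u(1-Z^2)\), \(Y(u)\coloneqq\int_0^u2Z\) is the arc \(\nu_\mu\), and \(B-A=t-Y/2\).
By~\eqref{eq:deficit},
\begin{equation}\label{eq:gap}
1-\xi(C_\mu^+)=\frac32\int_0^1(B-A)(1-Z^2)\de u=\frac32\,ta-\frac34\int_0^1Y\de X .
\end{equation}
By~\eqref{eq:area} and~\eqref{eq:data}, the last integral equals \(a(2t-1)+\AAA(\nu_\mu)\).
\end{proof}

We adapt the mixing argument of \cite[Lemma~2.1]{source}.
Since \(\xi_t\) is quadratic in the copula, we mix section laws as well as copulas.

\begin{lemma}[Interpolation]\label{lem:interpolation}
Let \(\mu_0,\mu_1\) be laws on \([-1,1]\) with mean \(2t-1\), and put \(\mu_s\coloneqq(1-s)\mu_0+s\mu_1\).
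Every number in \([\xi(C^-_{\mu_0}),\xi(C^+_{\mu_1})]\) is the value of \(\xi\) at an \(\SI\) copula with section law \(\mu_s\) for some \(s\in[0,1]\).
\end{lemma}

\begin{proof}
Mixtures of \(C^-_{\mu_0}\) and \(C^+_{\mu_0}\) are \(\SI\) and have section law \(\mu_0\), and \(\xi\) is a polynomial in the mixing weight.
By~\eqref{eq:range}, \(\xi(C^+_{\mu_s})\) is a polynomial in \(s\).
Apply the intermediate value theorem along these two paths.
\end{proof}

Davies, Lim, and McCann \cite[Thm.~2.2]{davies} showed that symmetric two-point laws minimize the interaction energy with cubic attraction and quadratic repulsion on the line; see also \cite{frank}.
After scaling, this is the inequality \(\E|T-T'|^3\ge4(\Var T)^{3/2}\).
We need a refinement that involves the mean deviation from the median.

\begin{lemma}[A moment inequality]\label{lem:moment}
Let \(T\) be a bounded random variable with variance \(\sigma^2>0\) and median \(m\), and let \(d\coloneqq\E|T-m|\).
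Then
\[
\E|T-T'|^3\ge2\sigma^2\Bigl(d+\frac{\sigma^2}d\Bigr).
\]
Equality holds for every two-point law and for every symmetric three-point law.
\end{lemma}

\begin{proof}
Assume \(m=0\), and let \(T_\pm\) be the positive and negative parts of \(T\).
Let \(T_0\) take the values \(\pm r_\pm\), where \(r_\pm\coloneqq\E T_\pm^2/\E T_\pm\), with probabilities \((\E T_\pm)^2/\E T_\pm^2\), and let it vanish otherwise.
An atom is omitted if the corresponding part of \(T\) is zero.
By the Cauchy--Schwarz inequality, both probabilities are at most \(\frac12\), so \(0\) is a median of \(T_0\).
The positive and negative parts of \(T_0\) have the same first two moments as those of \(T\).
In particular, \(\sigma\) and \(d\) are unchanged.

Put \(f(x)\coloneqq\E|x-T|^3+\E|x-T_0|^3\).
Then \(f''(x)=6\E|x-T|+6\E|x-T_0|\) is Lipschitz, and it is nondecreasing on \([0,\infty)\) because both variables have median \(0\).
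Let \(q\) be the quadratic polynomial that agrees with \(f\) at \(0\) and is tangent to \(f\) at \(r_+\).
The Hermite remainder \(f(x)-q(x)=f[0,r_+,r_+,x]\,x(x-r_+)^2\) is nonnegative for \(x\ge0\).
Hence
\[
\E f(T_+)\ge\E q(T_+)=\E q\bigl((T_0)_+\bigr)=\E f\bigl((T_0)_+\bigr).
\]
The negative half-line is treated in the same way.
Together these give \(\E f(T)\ge\E f(T_0)\), which says that \(\E|T-T'|^3\ge\E|T_0-T_0'|^3\).

Whenever \(T_0\ne T_0'\), we have \(|T_0-T_0'|=|T_0|+|T_0'|\).
With \(W\coloneqq T_0-\E T_0\), it follows that
\[
\E|T_0-T_0'|^3=2\,\E\bigl[(T_0-T_0')^2|T_0|\bigr]=2\sigma^2d+2\,\E\bigl[W^2|T_0|\bigr].
\]
Finally, \(\sigma^4=(\E[WT_0])^2\le d\,\E[W^2|T_0|]\).
For the laws named in the statement, take \(m\) to be an atom, namely the middle one if there are three.
Then \(T_0\) has the law of \(T\), and \(|W|\) is constant on \(\{T_0\ne0\}\), so equality holds.
\end{proof}

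\section{The region for a fixed threshold}\label{sec:threshold}

By Proposition~\ref{prop:range}, the upper boundary is obtained by maximizing the area under the constraints~\eqref{eq:data}.
It is classical that the solutions of such problems consist of circular arcs and pieces of the obstacle.
We give a proof, since we need uniqueness, explicit values, and the estimate~\eqref{eq:G}.

Let \(J=[j_0,j_1]\) be \(I\) or \(I_+\).
We call a measure on \(J\) \emph{round} if it has the form
\begin{equation}\label{eq:round}
\nu_*=r\,\1_{[\theta_0,\theta_1]}\de\theta+s_0\delta_{\theta_0}+s_1\delta_{\theta_1},
\end{equation}
where \(j_0\le\theta_0<\theta_1\le j_1\), \(r,s_0,s_1\ge0\), and \(s_i=0\) unless \(\theta_i=j_i\).

Let \(w_1>0\) and \(\ell>|w|\).
If \(J=I_+\), assume in addition that \(w_2>0\) and \(\ell\le w_1+w_2\).
Let \(\omega\coloneqq(j_1-j_0)/2\), and let \(\gamma\in(0,\omega]\) be the distance from the polar angle of \(w\) to the nearer endpoint of \(J\).
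Put
\[
\ell_*\coloneqq|w_2|+\tfrac\pi2w_1\quad(J=I),\qquad
\ell_*\coloneqq|w_1-w_2|+\tfrac\pi2\min\{w_1,w_2\}\quad(J=I_+).
\]

\begin{proposition}[Dido's problem in a strip and in a rectangle]\label{prop:dido}
Under these assumptions, exactly one arc on \(J\) with chord \(w\) and length \(\ell\) has maximal area, and it is round.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If \(\ell<\ell_*\), there is a unique \(\psi\in(0,\omega)\) such that, with \(g\coloneqq\min\{\gamma,\psi\}\),
\begin{equation}\label{eq:length}
\frac{\ell}{|w|}=\frac{\sin(\psi-g)}{\sin\psi}+\frac{\psi\sin g}{\sin^2\psi}.
\end{equation}
The maximal area is
\[
|w|^2\Bigl(\frac{\sin g\,\sin(\psi-g)}{2\sin\psi}+\frac{\sin^2g\,(\psi-\sin\psi\cos\psi)}{4\sin^4\psi}\Bigr).
\]
\item If \(\ell\ge\ell_*\), then
\[
\DD(w,\ell)=\frac{w_1\ell}2-\frac{\pi w_1^2}8,\qquad
\DD_+(w,\ell)=\frac{w_1w_2}2-\frac{(w_1+w_2-\ell)^2}{4-\pi}.
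\]
\end{enumerate}
\end{proposition}

In the degenerate cases \(\ell=|w|\) and \(w_1=0\), there is only one admissible measure, and its area is zero.

\begin{proof}
We first show that a round measure \(\nu_*\) is the unique maximizer for its own chord and length.
For \(\theta\in J\), put \(G(\theta)\coloneqq\int_{\varphi<\theta}\sin(\theta-\varphi)\de\nu_*(\varphi)\).
Then
\begin{equation}\label{eq:G}
G(\theta)\le s_0\sin(\theta-\theta_0)+r\bigl(1-\cos(\theta-\theta_0)\bigr),
\quad\text{with equality on }[\theta_0,\theta_1].
\end{equation}
Indeed, the equality is a direct integration.
If \(\theta<\theta_0\), then \(s_0=0\) and \(G(\theta)=0\).
If \(\theta>\theta_1\), then \(s_1=0\), and \(G(\theta)\) is obtained from the right-hand side by replacing \(1\) with \(\cos(\theta-\theta_1)\).

Since \(P_{\nu_*}(\theta)=2G(\theta)-\int\sin(\theta-\varphi)\de\nu_*(\varphi)\), the function \(P_{\nu_*}\) is bounded above on \(J\) by a linear combination of \(1,\cos\theta,\sin\theta\), with equality on the support of \(\nu_*\).
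If \(\nu\) is an arc on \(J\) with the same chord and length, then \(\chi\coloneqq\nu-\nu_*\) annihilates these three functions, so \(\langle\chi,\nu_*\rangle\le0\).
By Lemma~\ref{lem:wirtinger},
\begin{equation}\label{eq:expand}
\AAA(\nu)-\AAA(\nu_*)=2\langle\chi,\nu_*\rangle+\AAA(\chi)
\end{equation}
is negative unless \(\chi=0\).
It remains to exhibit round measures with the prescribed data.

(i) Reflecting \(J\) about its midpoint if necessary, assume that \(w\) has polar angle \(j_0+\gamma\).
For \(\psi\in(0,\omega]\), take \(\theta_0=j_0+\gamma-g\), \(\theta_1=\theta_0+2\psi\), and
\[
r=\frac{|w|\sin g}{2\sin^2\psi},\qquad s_0=\frac{|w|\sin(\psi-g)}{\sin\psi},\qquad s_1=0 .
\]
This measure is round.
Its chord is \(s_0e(\theta_0)+2r\sin\psi\,e(\theta_0+\psi)=|w|e(\theta_0+g)=w\), and its length \(s_0+2r\psi\) is given by~\eqref{eq:length}.
The length is continuous in \(\psi\), tends to \(|w|\) as \(\psi\to0\), and equals \(\ell_*\) at \(\psi=\omega\).
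So~\eqref{eq:length} has a solution, which is unique because the maximizer is.
The enclosed set consists of a triangle of area \(\frac12s_0|w|\sin g\) and a circular segment of area \(r^2(\psi-\sin\psi\cos\psi)\).

(ii) Take \([\theta_0,\theta_1]=J\).
For \(J=I\), let \(r=w_1/2\), \(s_0=(\ell-\pi r-w_2)/2\), and \(s_1=(\ell-\pi r+w_2)/2\).
The area is \(r\ell-\pi r^2/2\).
For \(J=I_+\), let \(r=2(w_1+w_2-\ell)/(4-\pi)\), \(s_0=w_1-r\), and \(s_1=w_2-r\).
The area is \(w_1w_2/2-(1-\frac\pi4)r^2\).
In both cases, \(\ell\ge\ell_*\) ensures \(s_0,s_1\ge0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
Let \(\xi_t(C)=y\).
The data~\eqref{eq:data} satisfy \(\ell^2-|w|^2=16t(1-t)y\).
So Proposition~\ref{prop:dido} applies for \(0<y<1\), and \(y\in\{0,1\}\) gives the degenerate cases.
In all cases a unique law \(\mu_1\) maximizes the area.
By Proposition~\ref{prop:range}, \(\xi(C)\le\Psi_t(y)\), and \(C^+_{\mu_1}\) is the only \(\SI\) copula attaining this bound.

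For the lower bound, let \(y>0\) and put \(\sigma^2\coloneqq\Var p=t(1-t)y\).
A median minimizes the mean absolute deviation.
Comparing it with the points \(t\), \(0\), and \(1\), we see that the number \(d\) of Lemma~\ref{lem:moment} for \(T=p\) is at most \(d_*\coloneqq\min\{\sigma,t_0\}\).
Since \(d+\sigma^2/d\) is strictly decreasing on \((0,\sigma]\), Proposition~\ref{prop:range} and Lemma~\ref{lem:moment} give
\begin{equation}\label{eq:lower}
\xi(C)\ge2\sigma^2\Bigl(d+\frac{\sigma^2}d\Bigr)\ge2\sigma^2\Bigl(d_*+\frac{\sigma^2}{d_*}\Bigr)=\Lambda_t(y).
\end{equation}
If \(t\le\frac12\), let \(p\) have mean \(t\) and take the two values \(t-d_*\) and \(t+\sigma^2/d_*\), both of which lie in \([0,1]\).
Then \(\Var p=\sigma^2\) and \(\E|p-p'|^3=\Lambda_t(y)\).
If \(t>\frac12\), use the values \(t+d_*\) and \(t-\sigma^2/d_*\), and if \(y=0\), use \(p=t\).
Let \(\mu_0\) be the resulting section law.
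All mixtures of \(\mu_0\) and \(\mu_1\) have the same first two moments, so Lemma~\ref{lem:interpolation} fills the interval \([\Lambda_t(y),\Psi_t(y)]\).

Finally, apply Lemma~\ref{lem:wirtinger} to \(\nu_\mu-\frac a2\de\theta\).
Lebesgue measure on \(I\) has the constant potential \(P=2\), so
\[
\AAA(\nu_\mu)\le\tfrac12a(2-a)-\tfrac\pi8a^2 .
\]
By~\eqref{eq:range}, \(1-\xi\ge\frac3{32}(4+\pi)a^2\), which is~\eqref{eq:pi}.
Equality is possible exactly when some measure \(\frac a2\de\theta+s_0\delta_{-\pi/2}+s_1\delta_{\pi/2}\) with \(s_0,s_1\ge0\) satisfies~\eqref{eq:data}.
This means \(2-a\ge|4t-2|+\frac\pi2a\), which is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
For \(t=\frac12\), we have \(w=(1-y,0)\), \(\ell=1+y\), and \(\gamma=\frac\pi2\), and the condition \(\ell\ge\ell_*\) reads \(y\ge y_0\).
Proposition~\ref{prop:dido} gives \(\Psi_{1/2}=\Psi\), and clearly \(\Lambda_{1/2}(y)=\frac12y^{3/2}\).
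Only uniqueness on the lower boundary remains.
If \(y>0\), equality in~\eqref{eq:lower} forces \(d=\sigma\), hence \(\E|p-\frac12|=\sigma\).
Thus \(Z=\pm\sqrt y\) with equal probabilities, and this is also true for \(y=0\).
Proposition~\ref{prop:range} now determines the \(\SI\) copula.
\end{proof}

\begin{corollary}[Cost of a median split]\label{cor:cost}
Every copula satisfies
\[
-\frac12\le\xi-\eta\le\frac8{3(4+\pi)}\approx0.3734,
\]
and both bounds are attained.
\end{corollary}

\begin{proof}
The function \(\frac12y^{3/2}-y\) decreases on \([0,1]\) to the value \(-\frac12\).
With \(a=1-\eta\), inequality~\eqref{eq:pi} gives \(\xi-\eta\le a-\frac3{32}(4+\pi)a^2\).
The right-hand side is maximal at \(a=16/(3(4+\pi))\).
This number is smaller than \(1-y_0=4/(2+\pi)\), so equality is possible.
\end{proof}

\begin{remark}\label{rem:cycloid}
The \(\SI\) copula on the lower boundary in Theorem~\ref{thm:median} is the tent copula \(L_{\sqrt y}\) of \cite{source}.
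On the upper boundary, for \(y\ge y_0\), the section law has density \((1-y)(1+z^2)^{-2}\) on \((-1,1)\) and atoms of mass \(\frac12-\frac18(2+\pi)(1-y)\) at \(\pm1\).
Along the circular part of an extremal arc, \(u\) and the gap \(B-A\) are given, up to additive constants, by \(-\frac r2(\theta+\sin\theta)\) and \(-\frac r2\cos\theta\).
The graph of the gap is therefore an arc of a cycloid, and the curved branches of the support of \(C^+_\mu\) are affine images of it.
\end{remark}

\section{The joint region with Blomqvist's \(\beta\)}\label{sec:beta}

In this section \(t=\frac12\), so that \(\E Z=0\), \(\eta=\E Z^2\), and \(\beta=2\int_0^{1/2}Z\de u\).
If \(C\) is \(\SI\), then \(m\coloneqq Z(\frac12)\) is a median of \(Z\), and
\begin{equation}\label{eq:beta}
\beta=\int_0^{1/2}(Z-m)\de u+\int_{1/2}^1(m-Z)\de u=\E|Z-m| .
\end{equation}
Since \(\E Z^2=\E[Z(Z-m)]\) and \(|Z|\le1\), we obtain
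\begin{equation}\label{eq:chain}
\eta\le\beta\le\E|Z|\le\sqrt\eta\qquad\text{for \(\SI\) copulas}.
\end{equation}

For symmetric laws, fixing \(\beta\) amounts to Dido's problem in a rectangle for each half of the arc.
In general, however, \(\E|Z-m|\) is not a linear function of the law, and symmetrization may increase it.
The main work is to show that asymmetric laws never do better.

Let \(b^2\le y\le b\le1\), and let \(\lambda\) be the maximizing arc on \(I_+\) with chord \(w=(\frac{1-y}2,b)\) and length \(\ell=\frac{1+y}2\).
It is well defined because \(\ell^2-|w|^2=y-b^2\) and \(w_1+w_2-\ell=b-y\).
Let \(\check\lambda\) be its image under \(\theta\mapsto-\theta\), and define \(\mu_{y,b}\) by \(\nu_{\mu_{y,b}}=\lambda+\check\lambda\).
This law is symmetric, with second moment \(y\) and first absolute moment \(b\).
Moreover,
\begin{equation}\label{eq:cross}
\langle\lambda,\check\lambda\rangle=\frac14\iint\sin(\theta+\varphi)\de\lambda(\theta)\de\lambda(\varphi)=\frac{(1-y)b}4 .
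\end{equation}
Thus \(\lambda+\check\lambda\) has area \(2\AAA(\lambda)+\frac12(1-y)b\), and~\eqref{eq:range} shows that \(\xi(C^+_{\mu_{y,b}})=\Phi(y,b)\).

\begin{proposition}[Symmetric laws are optimal]\label{prop:symmetric}
Let \(Z\) have a law \(\mu\) on \([-1,1]\) with \(\E Z=0\), \(\E Z^2=y\), and \(\E|Z-m|=b\), where \(m\) is a median.
Then \(\xi(C^+_\mu)\le\Phi(y,b)\), with equality if and only if \(\mu=\mu_{y,b}\).
\end{proposition}

\begin{proof}
If \(y=b^2\), then~\eqref{eq:chain} forces \(Z=\pm b\) with equal probabilities, so \(\mu=\mu_{y,b}\).
Let \(y>b^2\).
Then \(\lambda\) is round, with parameters as in~\eqref{eq:round}.
Put \(\nu_*\coloneqq\lambda+\check\lambda\) and \(\chi\coloneqq\nu_\mu-\nu_*\), so that \(\chi\) has zero mass and zero chord.
We have to show that the quantity~\eqref{eq:expand} is negative unless \(\chi=0\).

Let \(G\) be the function in~\eqref{eq:G} for \(\lambda\).
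The potential \(P_{\nu_*}\) is even, and on \(I_+\) it equals \(2G(\theta)+2b\cos\theta\).
As \(s_0>0\) implies \(\theta_0=0\), the estimate~\eqref{eq:G} provides constants \(c_0,c_1\) with
\[
P_{\nu_*}(\theta)\le c_0+c_1\cos\theta+2(s_0-r\sin\theta_0)|\sin\theta|,\qquad\theta\in I,
\]
and equality holds on the support of \(\nu_*\).
Since \(\int|\sin\theta|\de\chi=2(\E|Z|-b)\), it follows that
\begin{equation}\label{eq:first}
\langle\chi,\nu_*\rangle\le(s_0-r\sin\theta_0)\bigl(\E|Z|-b\bigr).
\end{equation}
Here \(\E|Z|\ge b\).
If \(s_0=0\), the right-hand side is nonpositive, and Lemma~\ref{lem:wirtinger} completes the proof.

Now let \(S\coloneqq2s_0>0\).
Then \(\theta_0=0\), and \(\mu_{y,b}\) has an atom of mass \(S\) at zero.
The right-hand side of~\eqref{eq:first} may be positive, and we compensate for it with a better bound on \(\AAA(\chi)\).
Replacing \(Z\) by \(-Z\) if necessary, assume \(m\ge0\).
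Put \(\alpha\coloneqq2\arctan m\) and
\[
\zeta\coloneqq\delta_\alpha-\delta_0-\frac m2\sgn(\theta-\alpha)\de\theta .
\]
This measure moves an atom from zero to the median and corrects the horizontal extent of the arc:
\(\int\cos\theta\de\zeta=\cos\alpha-1+m\sin\alpha=0\).
To compute its potential, we use
\[
\int_I|\sin(\theta-\varphi)|\sgn(\varphi-\alpha)\de\varphi=2\sgn(\theta-\alpha)\bigl(1-\cos(\theta-\alpha)\bigr)-2\sin\theta
\]
and, for \(z=\tan\frac\theta2\),
\[
\sin(\theta-\alpha)=\frac{2(z-m)(1+mz)}{(1+z^2)(1+m^2)},\qquad
1-\cos(\theta-\alpha)=\frac{2(z-m)^2}{(1+z^2)(1+m^2)} .
\]
Since \((1+mz)-m(z-m)=1+m^2\), these identities give
\begin{equation}\label{eq:Pzeta}
P_\zeta(\theta)=\frac{2\bigl(|z-m|-|z|+mz\bigr)}{1+z^2}.
\end{equation}
Hence \(\langle\nu_\mu,\zeta\rangle=\frac12(b-\E|Z|)\).
If \(Z_*\) has law \(\mu_{y,b}\), symmetry yields \(\E|Z_*-m|=\E\max\{|Z_*|,m\}\ge\E|Z_*|+Sm\), so \(\langle\nu_*,\zeta\rangle\ge\frac12Sm\).
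Therefore
\begin{equation}\label{eq:chizeta}
2\langle\chi,\zeta\rangle\le b-\E|Z|-Sm .
\end{equation}

On the intervals \((-\frac\pi2,0)\), \((0,\alpha)\), and \((\alpha,\frac\pi2)\), the function~\eqref{eq:Pzeta} equals, in this order,
\[
m(1+\cos\theta+\sin\theta),\qquad m(1+\cos\theta)+(m-2)\sin\theta,\qquad m(\sin\theta-1-\cos\theta).
\]
Evaluation and integration give
\[
P_\zeta(\alpha)-P_\zeta(0)=\frac{2(m^2-m)}{1+m^2}-2m,\qquad
\int_I\sgn(\theta-\alpha)P_\zeta\de\theta=\frac{4m^2(1-m)}{1+m^2}-\pi m,
\]
and so
\begin{equation}\label{eq:Azeta}
\AAA(\zeta)=\tfrac18(4+\pi)m^2-m .
\end{equation}
Lemma~\ref{lem:wirtinger} applied to \(\chi-S\zeta\), together with~\eqref{eq:chizeta} and~\eqref{eq:Azeta}, shows that
\[
\AAA(\chi)\le2S\langle\chi,\zeta\rangle-S^2\AAA(\zeta)\le S\bigl(b-\E|Z|\bigr)-\tfrac18(4+\pi)S^2m^2 .
\]
Adding twice~\eqref{eq:first}, we arrive at
\[
\AAA(\nu_\mu)-\AAA(\nu_*)\le-\tfrac18(4+\pi)S^2m^2\le0 .
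\]
If the areas are equal, then \(m=0\) and hence \(\E|Z|=b\).
Both terms in~\eqref{eq:expand} are then nonpositive, so \(\AAA(\chi)=0\), and \(\chi=0\) by Lemma~\ref{lem:wirtinger}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
We begin with (ii).
The restrictions on \((y,b)\) are~\eqref{eq:chain}.
The upper bound and its equality case follow from~\eqref{eq:beta} and Propositions~\ref{prop:range} and~\ref{prop:symmetric}.
For \(b>0\), the lower bound follows from Proposition~\ref{prop:range} and Lemma~\ref{lem:moment} with \(T=p\), \(\sigma^2=y/4\), and \(d=b/2\).
It is attained by \(C^-_{\mu_0}\), where \(\mu_0\) puts mass \(b^2/(2y)\) on each of the points \(\pm y/b\) and the remaining mass on zero.
For \(b=0\), take \(\mu_0=\delta_0\).
Mixtures of \(\mu_0\) and \(\mu_{y,b}\) are symmetric, with second moment \(y\) and first absolute moment \(b\).
By~\eqref{eq:beta} and Lemma~\ref{lem:interpolation}, all intermediate values of \(\xi\) occur with \(\eta=y\) and \(\beta=b\).

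For (i), we first study \(\Phi(y,\cdot)\) on \([y,\sqrt y]\).
A mixture of two laws \(\mu_{y,b}\) is symmetric, and its first absolute moment is the corresponding mixture of the two values of \(b\).
The area is concave along such mixtures by Lemma~\ref{lem:wirtinger}.
Proposition~\ref{prop:symmetric} thus shows that \(\Phi(y,\cdot)\) is concave.
Further, \(\Phi(y,\cdot)\le\Psi(y)\) by Theorem~\ref{thm:median}.
The arc that attains \(\Psi(y)\) is symmetric, and its height \(\frac12\int|\sin\theta|\de\nu=\E|Z|\) equals \(b_0(y)\) by the construction in Proposition~\ref{prop:dido}.
Hence \(b_0(y)\in[y,\sqrt y]\) and \(\Phi(y,b_0(y))=\Psi(y)\).
Consequently, \(\Phi(y,\cdot)\) is nonincreasing on \([b_0(y),\sqrt y]\).

Let \(C\) have the triple \((x,y,b)\), and put \(b_1\coloneqq\max\{|b|,b_0(y)\}\).
The integrals of \(Z\) over the two halves of \([0,1]\) are \(\pm b/2\).
Neither exceeds the integral of the nonincreasing rearrangement over \([0,\frac12]\), so \(\beta(C^\uparrow)\ge|b|\).
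Part (ii), applied to \(C^\uparrow\), gives \(b^2\le y\) and
\[
x\le\Phi\bigl(y,\beta(C^\uparrow)\bigr)\le\Phi(y,b_1).
\]
The lower bound is contained in Theorem~\ref{thm:median}.

Conversely, let \((x,y,b)\) satisfy the conditions in (i).
Apply Lemma~\ref{lem:interpolation} to the symmetric law on \(\{\pm\sqrt y\}\) and to \(\mu_{y,b_1}\).
This produces an \(\SI\) copula with \(\xi=x\), \(\eta=y\), and \(\beta=b_2\) for some \(b_2\ge b_1\ge|b|\).
Let \(h\) be its kernel, and consider the kernels \(h((u+s)\bmod1,v)\) for \(0\le s\le\frac12\).
They all have the same \(\xi\) and \(\eta\), while their value of \(\beta\), namely \(2\int_s^{s+1/2}Z\de u\), moves continuously from \(b_2\) to \(-b_2\).
One of them has \(\beta=b\).
\end{proof}

\begin{remark}\label{rem:source}
Both inequalities in~\eqref{eq:source} are refined by Theorem~\ref{thm:3d}.
For all copulas, \(|\beta|^3\le\eta^{3/2}\le2\xi\).
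On \(I_+\times I_+\) we have \(|\sin(\theta-\varphi)|\le\sin(\theta+\varphi)\), so \(\AAA(\lambda)\le(1-y)b/4\) by~\eqref{eq:cross}.
Hence every \(\SI\) copula satisfies
\[
\xi\le\Phi(\eta,\beta)\le1-\tfrac34(1-\eta)(1-\beta)\le1-\tfrac34(1-\beta)^2 .
\]
Where \(2(b-y)\le(4-\pi)\min\{b,\frac{1-y}2\}\), Proposition~\ref{prop:dido}~(ii) gives the exact value
\[
\Phi(y,b)=1-\tfrac34(1-y)(1-b)-\frac{3(b-y)^2}{2(4-\pi)} .
\]
The tent copulas and the two-branch copulas of \cite{source} lie on the faces \(y=b^2\) and \(y=b\) of the \(\SI\) region.
The two-branch copulas correspond to arcs whose rounded corners have radius zero.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The information that a dichotomized response retains about \(\xi\) is described by two functionals of the conditional exceedance probability: a cubic mean difference from below and the area of a convex curve from above.
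The rearrangement in Section~\ref{sec:prelim} uses only the laws of the conditional probabilities.
It therefore applies equally to \(\PP(F_Y(Y)\le v\mid\mathbf X)\) for an arbitrary random vector \(\mathbf X\) and a response \(Y\) with continuous distribution function \(F_Y\).
Thus the regions in Theorems~\ref{thm:median} and~\ref{thm:t}, and the bounds in Corollary~\ref{cor:cost}, are the same for the Azadkia--Chatterjee coefficient \cite{azadkia}.

We have treated a single threshold.
For a response with three or more ordered categories, the sections at different levels constrain each other, and the corresponding exact region is not determined here.
The same is true of the joint region of \((\xi,\xi_s,\xi_t)\) for \(s\ne t\).

\end{document}
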